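# TRANSFORMATION OF OBSERVATIONS IN STOCHASTIC APPROXIMATION: OPTIMAL SPEEDS FOR A CLASS OF ERRORS WITH INFINITE FISHER INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The root $\theta$ of a function $f$ is to be approximated by

$$X_{n+1}=X_n-h_n(Y_n),\qquad Y_n=f(X_n)+V_n, \tag{1}$$

where the $h_n$ are arbitrary Borel transformations. The function $f$ leaves zero at a linear rate, grows at most linearly, and stays away from zero elsewhere. The errors are independent, with a known symmetric unimodal density $g$.

When the Fisher information is finite, the optimal transformation is, under regularity conditions, a multiple of $-g'/g$ (Abdelhamid (1971)). We treat densities whose squared Hellinger distance from their translate by $t$ has order $|t|^\alpha$, $0<\alpha<2$. Their information is infinite.

Suppose that nearby translates of $g$ have bounded likelihood ratios, and let $\rho_n$ be a sufficiently regular decreasing sequence. We show that some procedure (1) converges almost surely with error $O_P(\rho_n)$, for all such $f$ and all starting values, if and only if

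$$\sum \rho_n^{1+\alpha/2}=\infty .$$

The best exponent is therefore $2/(2+\alpha)$.

If $\log g$ is Hölder continuous, bounds on $f$ and on the initial error are known, and a small probability of failure is allowed, the optimal speed is exactly

$$n^{-1/\alpha}(\log\log n)^{(2-\alpha)/(\alpha(2+\alpha))}.$$

Both speeds fall short of the information bound $n^{-1/\alpha}$, which (1) can nevertheless attain along $n=2^k$.

## CHAPTER 1

## INTRODUCTION AND SUMMARY

The transformed Robbins-Monro (RM) procedure is

$$X_{n+1}=X_n-a_nh(Y_n),\qquad Y_n=f(X_n)+V_n. \tag{1.1}$$

Robbins and Monro (1951) took $h$ to be the identity. Abdelhamid (1971, Theorems 3.2 and 5.2) and, independently, Anbar (1973) considered an error density $g$ with finite Fisher information. Under regularity conditions they showed that the best $h$ is a multiple of $-g'/g$, and that the resulting procedure is asymptotically efficient. Fabian (1973) obtained efficiency with $g$ unknown. Polyak and Tsypkin (1980) found the optimal transformations for gradient algorithms.

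For uniform and triangular errors, Abdelhamid (1971, §§5.16-5.18) gave transformations which reduce the asymptotic variance, the speed remaining $n^{-1/2}$. How fast can transformed procedures be when the information is infinite, and do they stay efficient? We answer these questions for a class of densities with jumps or cusps. We allow a new transformation at each step:

$$X_{n+1}=X_n-h_n(Y_n),\qquad n=1,2,\dots \tag{1.2}$$

This contains (1.1) with every choice of $a_n$ and $h$.

Let the squared Hellinger distance between $g$ and its translate by $t$ have order $|t|^\alpha$. Estimators of location which use the whole sample then have optimal speed $n^{-1/\alpha}$ (cf. Prakasa Rao (1968), Le Cam (1973), Ibragimov and Has'minskii (1981)). Compton and Valiant (2025) and Wang and Gao (2026) study such speeds for unknown densities.

Irregularity of $f$, rather than of $g$, was studied by Kaniovski and Pflug (1995) and by Yu, Banerjee and Ritov (2025). For gradient methods, gaps between a prescribed sample size and all sample sizes were found by Ge et al. (2019), Jain et al. (2019), and Kornowski and Shamir (2026). None of these results determines the optimal speed of (1.2).

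Informally, a step with standard deviation $a$ can have mean at most about $a|t|^{\alpha/2}$ at distance $t$ from the root. The iterates then spread over a distance $\rho$ with $\rho^{1+\alpha/2}\approx a$. This is the balance found by Kaniovski and Pflug for regression functions which behave like a power. If likelihood ratios are bounded, an iterate which has strayed can afterwards travel only about $\sum a_n$. High accuracy thus conflicts with the correction of earlier errors.

We prove three results. In all of them $g$ is known, symmetric and unimodal, $0<\alpha<2$, and $f$ satisfies (2.2.1).

1. If nearby translates of $g$ have bounded likelihood ratios, a regular speed $\rho_n$ is compatible with almost sure convergence from all starting values exactly when $\sum\rho_n^{1+\alpha/2}=\infty$. Thus $(n\log n)^{-2/(2+\alpha)}$ is attainable, while $(n\log^{p}n)^{-2/(2+\alpha)}$ is not for $p>1$.

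2. If $\log g$ is Hölder continuous and a small probability of failure is allowed, the optimal speed is
$$\rho_n^*=n^{-1/\alpha}(\log\log n)^{(2-\alpha)/(\alpha(2+\alpha))}. \tag{1.3}$$
The procedure attaining it uses the bounds in (2.2.1) and a bound on $|X_1-\theta|$.

3. One almost surely convergent procedure has error $O_P(n^{-1/\alpha})$ along $n=2^k$.

Chapter 2 constructs the transformations, and Chapter 3 establishes their speeds. Chapter 4 proves the lower bounds, for arbitrary Borel $h_n$ and for each single Lipschitz $f$, including a straight line of known slope. The main result is Theorem 4.8. Chapter 5 gives examples. We determine orders of magnitude, not limit distributions, and we do not treat the Kiefer-Wolfowitz situation.

## CHAPTER 2

## THE MODIFIED STOCHASTIC APPROXIMATION PROCEDURES

### 2.1 Basic Assumptions and Notations:

The errors $V,V_1,V_2,\dots$ are independent with density $g$. A *procedure* is a nonrandom sequence of real Borel functions $h_n$, used as in (1.2). Unless stated otherwise, $X_1$ is a number. Put

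$$T_n=X_n-\theta,\qquad F(t)=f(\theta+t),\qquad \mathcal F_n=\sigma(X_1,V_1,\dots,V_{n-1}).$$

Indicators are denoted by $\chi$. The positive constants $c,C$ may change from line to line. Unless indicated, they depend only on $g$ and on the numbers $m,M$ of §2.2.

Write $g_u(y)=g(y-u)$ and

$$d^2(t)=\int(\sqrt{g_t}-\sqrt g)^2,\qquad \Psi_h(u)=\int hg_u,\qquad \|h\|_u^2=\int h^2g_u .$$

For bounded $h$, with supremum norm $\|h\|_\infty$, the triangle and Schwarz inequalities give

$$\big|\|h\|_u-\|h\|_w\big|\le\|h\|_\infty\, d(u-w), \tag{2.1.1}$$

$$|\Psi_h(u)-\Psi_h(w)|\le(\|h\|_u+\|h\|_w)\,d(u-w). \tag{2.1.2}$$

### 2.2 Robbins-Monro (RM) Situation:

For $0<m\le1\le M$, let $\mathcal R(m,M)$ consist of the Borel functions $f$ with a root $\theta$ such that

$$m\min(|t|,1)\le F(t)\operatorname{sign}t\le M|t|\quad\text{for all }t. \tag{2.2.1}$$

Let $\mathcal R$ be the union of these classes.

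### 2.3 Assumptions:

Assumption (A) holds throughout. The other two are imposed only where named.

**(A)** The density $g$ is even, and nonincreasing on $(0,\infty)$. For some $\alpha\in(0,2)$,
$$c|t|^{\alpha/2}\le d(t)\le C|t|^{\alpha/2},\qquad |t|\le2 .$$

**(B)** For some $L_0$, $g(v+t)\le L_0\,g(v)$ for all $v$ and all $|t|\le1$.

**(C)** The density is positive, and for some $\nu\in(0,\alpha/2]$,
$$|\log g(v+t)-\log g(v)|\le C|t|^\nu\quad\text{for all }v\text{ and all }|t|\le1 .$$

Since $d^2\le2$, the upper bound in (A) extends to all $t$. Clearly (C) implies (B). Under (A) and (B), $g$ is positive and bounded, and $d^2(t)\le\int|g_t-g|\le C|t|$. Hence $\alpha\ge1$ in that case.

### 2.4 Definition:

Let $f$ and $X_1$ be given. A procedure has *speed $\rho_n$ at level $1-\delta$* if there is an event $\Gamma$ with $P(\Gamma)\ge1-\delta$ such that $T_n\to0$ on $\Gamma$ and $T_n\chi_\Gamma=O_P(\rho_n)$. Level 1 thus means almost sure convergence together with $T_n=O_P(\rho_n)$.

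A positive sequence $\rho_n$ is *regular* if, for large $n$, it is nonincreasing and $n^p\rho_n$ is nondecreasing for some $p<1/\alpha$.

### 2.5 Lemma:

Let $\mathcal K$ be the class of bounded odd Borel functions which are nonnegative on $(0,\infty)$. If $h\in\mathcal K$, then $\Psi_h$ is odd, $\Psi_h(u)\ge0$ for $u\ge0$, and

$$\|h\|_u^2\le\|h\|_0^2+\|h\|_\infty|\Psi_h(u)|. \tag{2.5.1}$$

**Proof:**

Oddness follows from symmetry. Let $u\ge0$. As in Abdelhamid (1971, Lemma 2.9),
$$\Psi_h(u)=\int_0^\infty h\,(g_u-g_{-u}),$$
and the integrand is nonnegative. Also
$$\|h\|_u^2=\int_0^\infty h^2(g_u-g_{-u})+2\int_0^\infty h^2g_{-u}.$$
Since $g_{-u}\le g$ on $(0,\infty)$, (2.5.1) follows. Q.E.D.

### 2.6 Lemma:

There are $q\in(0,1)$ and functions $k_s\in\mathcal K$, indexed by $s\in S=\{1,q,q^2,\dots\}$, such that $\|k_s\|_\infty\le1$, $\|k_s\|_0\le Cs^{\alpha/2}$, and

$$\Psi_{k_s}(u)\ge cs^\alpha\quad\text{whenever } qs<\min(u,1)\le s. \tag{2.6.1}$$

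Under (C), also $\|k_s\|_\infty\le Cs^\nu$.

**Proof:**

For $s<1$ we use the familiar bounded function of the likelihood ratio
$$k_s=\frac{g_s-g_{-s}}{g_s+g_{-s}}\qquad(0/0=0).$$
It belongs to $\mathcal K$. By symmetry,
$$\Psi_{k_s}(s)=\|k_s\|_s^2=\frac12\int\frac{(g_s-g_{-s})^2}{g_s+g_{-s}},$$
and this number lies between $d^2(2s)/2$ and $d^2(2s)$.

For $0\le u\le s$, (2.1.1) now gives $\|k_s\|_u\le Cs^{\alpha/2}$. Then (2.1.2) gives
$$\Psi_{k_s}(u)\ge cs^\alpha-Cs^{\alpha/2}(s-u)^{\alpha/2}.$$
This proves (2.6.1) if $q$ is close enough to 1. The assertion under (C) follows from $k_s=\tanh(\frac12\log(g_s/g_{-s}))$.

For $s=1$ take $k_1=\operatorname{sign}$. Then $\Psi_{k_1}(u)\ge P(|V|<q)>0$ for $u>q$. Q.E.D.

### 2.7 The transformations:

Put $\beta=(2-\alpha)/4$ and $\gamma=\alpha/2+\beta<1$. For $\rho,R\in(0,1]$, let $a=\rho^{1+\alpha/2}$ and

$$h_{\rho,R}=a\sum_{s\in S,\ s\ge\rho}w(s)\,s^{-\alpha/2}k_s,\qquad w(s)=\Big(\frac\rho s\Big)^{\alpha/2}+\min\Big(\frac sR,\frac Rs\Big)^{\beta}. \tag{2.7.1}$$

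The first term of the weight holds the iterate near the root, on the scale $\rho$. The second brings it back from distances up to $R$. The weights in (2.7.1) have sum at most $C$, whatever $\rho$ and $R$ are.

### 2.8 Lemma:

Let $f\in\mathcal R(m,M)$, $h=h_{\rho,R}$, $b=\|h\|_\infty$, $\psi(t)=|\Psi_h(F(t))|$ and $\bar t=\min(|t|,1)$. There are constants $c_1,C_1,C_2$ with the following properties.

(i) $b\le C_1\rho$. Under (C), $b\le C\rho^{1+\nu}$.

(ii) If $\rho\le m$ and $|t|\ge\rho/m$, then
$$\psi(t)\ge c_1\rho^{1+\alpha}. \tag{2.8.1}$$
If in addition $\bar t\le R$, then
$$\psi(t)\ge c_1aR^{-\beta}\,\bar t^{\,\gamma}. \tag{2.8.2}$$

(iii) Let $T'=t-h(F(t)+V)$ and $0<\lambda b\le1/4$. For all $t$,
$$E\,T'^2\le t^2+C_2a^2, \tag{2.8.3}$$
$$E\cosh\lambda T'\le\cosh(\lambda t)\big[1+C_2\lambda^2a^2-\tfrac12\lambda\psi(t)\tanh\lambda|t|\big]. \tag{2.8.4}$$

**Proof:**

Lemma 2.6 and the bound on the weights give (i), and also $\|h\|_0\le Ca$.

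For (ii), choose $s\in S$ with $qs<\min(|F(t)|,1)\le s$. Then $\rho\le m\bar t\le s\le M\bar t/q$. By Lemma 2.5, the means of all terms in (2.7.1) have the same sign. Keeping only the term with index $s$, we get $\psi(t)\ge ca\,w(s)s^{\alpha/2}$. The two parts of $w(s)$ give (2.8.1) and (2.8.2).

For (iii), we first note that
$$\|h\|_{F(t)}^2\le C_2a^2+b\,\psi(t)\,\chi_{[|t|\ge4b]}. \tag{2.8.5}$$
For $|t|\ge4b$ this follows from (2.5.1). For $|t|<4b$, (2.1.1) gives $\|h\|_{F(t)}\le Ca+C\rho\cdot\rho^{\alpha/2}\le Ca$. Since $E\,T'^2=t^2-2|t|\psi(t)+\|h\|_{F(t)}^2$, we obtain (2.8.3).

Next, $\cosh\lambda h\le1+\lambda^2h^2$ and $\sinh(\lambda h)-\lambda h\in\mathcal K$. The addition formula for $\cosh$ and Lemma 2.5 therefore give
$$E\cosh\lambda T'\le\cosh(\lambda t)\big[1+\lambda^2\|h\|_{F(t)}^2-\lambda\psi(t)\tanh\lambda|t|\big].$$
If $|t|\ge4b$, then $\lambda b\le\frac12\tanh4\lambda b\le\frac12\tanh\lambda|t|$. Substitution of (2.8.5) proves (2.8.4). Q.E.D.

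## CHAPTER 3

## CONVERGENCE AND SPEED OF THE MODIFIED PROCEDURES

Our tool is an exponential drift argument (cf. Hajek (1982)) with a shrinking scale. When $h_n=h_{\rho_n,R_n}$, we write $a_n$ and $\psi_n$ for the quantities of §§2.7-2.8. Put $A=4C_2+8$.

### 3.1 Lemma:

Let $f\in\mathcal R(m,M)$ and $h_n=h_{\rho_n,R_n}$ for $n\ge j$. Let $\lambda_n>0$ be nondecreasing, $r_n\ge1/\lambda_{n+1}$ and $0<z_n\le\infty$. Put
$$\omega_n=1-\lambda_n/\lambda_{n+1},\qquad \kappa_n=\lambda_{n+1}^2a_n^2,\qquad W_n=\cosh\lambda_nT_n .$$
Suppose that, for $n\ge j$,
$$\lambda_{n+1}\|h_n\|_\infty\le\tfrac14,\qquad \omega_n\lambda_{n+1}r_n\le\kappa_n\le1/A, \tag{3.1.1}$$
$$\psi_n(t)\ge A\lambda_{n+1}a_n^2+4\omega_n|t|\quad\text{for } r_n\le|t|\le z_n. \tag{3.1.2}$$
Let $\tau$ be the first $n\ge j$ with $|T_n|>z_n$.

(i) If $\lambda_{n+1}r_n\le2$ for $n\ge j$, then
$$E[W_n\chi_{[\tau\ge n]}\mid\mathcal F_j]\le W_j\prod_{i=j}^{n-1}(1-\kappa_i)+Ae^2 .$$
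This uses the hypotheses only at steps $j,\dots,n-1$.

(ii) If $\lambda_nz_n$ is finite and nondecreasing, then
$$P(\tau<\infty\mid\mathcal F_j)\le2W_je^{-\lambda_jz_j}+2A\sum_{n\ge j}\kappa_ne^{\lambda_{n+1}r_n-\lambda_nz_n}.$$

**Proof:**

We have $\cosh\lambda_{n+1}t\le e^{\omega_n\lambda_{n+1}|t|}\cosh\lambda_nt$. By (2.8.4), $E[W_{n+1}\mid\mathcal F_n]\le W_ne^x$, where
$$x=\omega_n\lambda_{n+1}|T_n|+C_2\kappa_n-\tfrac12\lambda_{n+1}\psi_n(T_n)\tanh\lambda_{n+1}|T_n| .$$

If $r_n\le|T_n|\le z_n$, the hyperbolic tangent is at least $1/2$. Then (3.1.2) gives $x\le-2\kappa_n$, so $e^x\le1-\kappa_n$.

If $|T_n|<r_n$, then $x\le(1+C_2)\kappa_n\le1/4$. Hence $e^x\le1+2(1+C_2)\kappa_n$, while $W_n\le e^{\lambda_{n+1}r_n}$.

On $[\tau>n]$ we have thus shown
$$E[W_{n+1}\mid\mathcal F_n]\le(1-\kappa_n)W_n+A\kappa_ne^{\lambda_{n+1}r_n}.$$
Induction gives (i).

For (ii), let $U_n=W_ne^{-\lambda_nz_n}$. Before $\tau$, its conditional mean increment is at most $A\kappa_ne^{\lambda_{n+1}r_n-\lambda_nz_n}$. Moreover $U_\tau\ge1/2$ when $\tau<\infty$. Optional stopping completes the proof. Q.E.D.

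### 3.2 Remark:

Put $\epsilon=\min\{m,\ 1/(8C_1),\ c_1/(4A)\}$. For nonincreasing $\rho_n$, we call
$$\lambda_n=\epsilon/\rho_n,\qquad r_n=\rho_n/\epsilon$$
the *standard choice*. For it, $\omega_n=1-\rho_{n+1}/\rho_n$. If the $\rho_n$ are small enough, all hypotheses of Lemma 3.1(i) follow from

$$2\omega_n\le\epsilon^2\rho_n^\alpha,\qquad \psi_n(t)\ge8\omega_n|t|\quad\text{for } r_n\le|t|\le z_n. \tag{3.2.1}$$

Indeed, the first inequality gives $\omega_n\le1/2$. Hence $\lambda_{n+1}r_n\le2$ and $\epsilon^2\rho_n^\alpha\le\kappa_n\le4\epsilon^2\rho_n^\alpha$, and (3.1.1) follows. By (2.8.1) and (3.2.1), each term on the right of (3.1.2) is at most $\psi_n(t)/2$.

### 3.3 Theorem:

Let $\rho_n$ be regular and $\sum\rho_n^{1+\alpha/2}=\infty$. There is a procedure, depending only on $g$ and $(\rho_n)$, which has speed $\rho_n$ at level 1 for every $f\in\mathcal R$ and every $X_1$. Moreover, for $f\in\mathcal R(m,M)$ and $K>0$,

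$$\limsup_nP(|T_n|>K\rho_n)\le Ce^{-\epsilon K}. \tag{3.3.1}$$

**Proof:**

We may take $p\ge2/(2+\alpha)$ in Definition 2.4. Replace $\rho_n$ by $\min(\rho_n,n^{-2/(2+\alpha)})$. This preserves regularity and, by Cauchy's condensation test, the divergence of $\sum a_n$. Take $h_n=h_{\rho_n,1}$ and use the standard choice.

Fix a large $j$, and let $\tau_0$ be the first $n\ge j$ with $|T_n|\le r_n$. We show that $\tau_0<\infty$ almost surely. Since $\|h_n\|_\infty\le r_n$, a step taken before $\tau_0$ cannot change the sign of the error. By concavity and (2.8.2), on $[\tau_0>n]$,
$$E[|T_{n+1}|^{1-\gamma}\mid\mathcal F_n]\le|T_n|^{1-\gamma}-c\,a_n\min(1,|T_n|^{-\gamma}).$$
The stopped sequence is a nonnegative supermartingale. Almost surely it is bounded, and the subtracted terms have a finite sum up to $\tau_0$. On $[\tau_0=\infty]$ this would contradict $\sum a_n=\infty$.

Now put $z_n=\rho_n\log^2n$. Regularity gives $\omega_n\le p/n$ for large $n$, and $n\rho_n^\alpha$ grows at least like a positive power of $n$. With (2.8.1), this proves (3.2.1) for large $n$.

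Apply Lemma 3.1 from time $i$ on each event $[\tau_0=i]$, where $W_i\le\cosh1$. By part (ii),
$$P(|T_n|>z_n\text{ for some }n\ge\tau_0)\le\eta_j:=C\sum_{n\ge j}e^{-\epsilon\log^2n}.$$
Since $\eta_j\to0$ and $z_n\to0$, we have $T_n\to0$ almost surely. By part (i),
$$P(|T_n|>K\rho_n)\le P(\tau_0>n)+\eta_j+\frac{\cosh1+Ae^2}{\cosh\epsilon K}.$$
Let $n\to\infty$, and then $j\to\infty$. Q.E.D.

### 3.4 Theorem:

Assume (C), and let $m,M$, $B>0$ and $\delta\in(0,1)$ be given. There is a procedure which has the speed $\rho_n^*$ of (1.3) at level $1-\delta$ whenever $f\in\mathcal R(m,M)$ and $|X_1-\theta|\le B$.

**Proof:**

Put $\ell_n=\log\log n$, $R_n^*=(\ell_n/n)^{1/\alpha}$ and $a_n^*=(\rho_n^*)^{1+\alpha/2}$. Direct calculation gives

$$na_n^*=(R_n^*)^{1-\alpha/2},\quad n(a_n^*)^2=\frac{(R_n^*)^2}{\ell_n},\quad \frac{\rho_n^*}{R_n^*}\to0,\quad n(\rho_n^*)^\alpha\to\infty. \tag{3.4.1}$$

Choose $\Lambda$ with $c_1\Lambda^{\alpha/2}\ge18A+8$. Set
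$$R_n=\Lambda R_n^*,\qquad \rho_n=\Lambda^{2/(2+\alpha)}\rho_n^* .$$
Then $a_n=\Lambda a_n^*$ and $a_n^2=R_n^2/(n\ell_n)$.

First consider $h_n=h_{\rho_n,R_n}$ for $n\ge j$, with $j$ large and $|T_j|\le R_j/2$. Since $\gamma<1$, (2.8.2) gives
$$\psi_n(t)\ge c_1a_nR_n^{\alpha/2-1}|t|\ge(18A+8)\frac{|t|}n,\qquad \rho_n/m\le|t|\le R_n. \tag{3.4.2}$$

We apply Lemma 3.1 twice, both times with $z_n=R_n$.

The first time, take $\lambda_n=8\ell_n/R_n$ and $r_n=R_n/2$. Recall that $\alpha\ge1$. For large $n$,
$$0\le\omega_n\le2/n,\qquad \lambda_{n+1}r_n\le5\ell_n,\qquad \lambda_{n+1}a_n^2\le9R_n/n,$$
and $\kappa_n\sim64\ell_n/n$. By Lemma 2.8(i),
$$\lambda_{n+1}\|h_n\|_\infty\le C\ell_n\rho_n^{1+\nu}/R_n\to0 .$$
These facts and (3.4.2) verify (3.1.1) and (3.1.2). Part (ii) of the lemma gives
$$P(\tau<\infty\mid\mathcal F_j)\le\frac2{\log^4j}+C\sum_{n\ge j}\frac{\ell_n}{n\log^3n},$$
which is at most $\delta/2$ for large $j$. On $[\tau=\infty]$ we have $T_n\to0$.

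The second time, use the standard choice. Again $\omega_n\le2/n$, so (3.4.1) and (3.4.2) imply (3.2.1) for large $n$. Part (i) gives $T_n\chi_{[\tau=\infty]}=O_P(\rho_n)$. Fix $j$ large enough for both applications.

It remains to reach the interval $[-R_j/2,R_j/2]$. Begin with a fixed transformation $h_{\rho,1}$, where $\rho$ is small. With the standard choice and $z_n=\infty$, we have $\omega_n=0$, so (3.2.1) holds. Hence
$$E\cosh(\epsilon T_n/\rho)\le(1-\epsilon^2\rho^\alpha)^{n-1}\cosh(\epsilon B/\rho)+Ae^2 .$$
Choose $\rho$ small and then $n_1$ large, so that $P(|T_{n_1}|>R_j/2)\le\delta/2$ for all admissible $f$ and $X_1$. From then on use $h_{n_1+i}=h_{\rho_{j+i},R_{j+i}}$, $i\ge0$. A fixed shift of the index does not change the order of $\rho_n^*$. Q.E.D.

### 3.5 Theorem:

There is a procedure, depending only on $g$, such that for every $f\in\mathcal R$ and every $X_1$,
$$T_n\to0\ \text{ almost surely},\qquad T_{2^k}=O_P(2^{-k/\alpha}).$$

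**Proof:**

We reduce the steps in stages, as is done for a prescribed sample size by Ge et al. (2019) and Jain et al. (2019). For $N=2^k$ put
$$\rho^{(i)}=2^iN^{-1/\alpha},\qquad N_i=\lfloor(1-2^{-\alpha/2})2^{-i\alpha/2}N\rfloor .$$
Let $J$ be the largest $i$ with $\rho^{(i)}\le N^{-1/(3+\alpha)}$.

During the steps $N\le n<2N$, run stages $J,J-1,\dots,0$ in this order. Stage $i$ consists of $N_i$ steps with the transformation $h_{\rho^{(i)},1}$. Note that $\sum N_i\le N$. At the remaining steps put $h_n=0$ and $a_n=0$.

The sum of $a_n^2$ over stages $i,\dots,0$ is at most
$$C2^{i\alpha/2}(\rho^{(i)})^2. \tag{3.5.1}$$
For $i=J$ this is at most $CN^{-1/(6+2\alpha)}$. Hence $\sum_na_n^2<\infty$. By (2.8.3), $T_n^2+C_2\sum_{l\ge n}a_l^2$ is a nonnegative supermartingale. Thus $T_n^2$ converges almost surely and $\sup_nET_n^2<\infty$.

Let $N$ be large. Since $2^{J\alpha/2}\le N^{1/2}$, there is a constant $c_2$ with
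$$N_i\epsilon^2(\rho^{(i)})^\alpha\ge c_22^{i\alpha/2},\qquad 0\le i\le J .$$
Put $y_i=c_2\epsilon^{-1}2^{i\alpha/2}\rho^{(i)}$. Suppose stage $i$ begins with $|T|\le y_i$. By Lemma 3.1(i), with the standard choice and $z_n=\infty$, the conditional mean of $\cosh(\epsilon T/\rho^{(i)})$ at its end is at most $1+Ae^2$. It therefore ends with $|T|>y_{i-1}$ with conditional probability at most $C\exp(-c2^{i\alpha/2})$.

Also $y_J\ge cN^{1/(6+2\alpha)}$, so $P(|T_N|>y_J)\to0$. For fixed $i$, stage $i$ thus begins with $|T|\le y_i$, except on an event of probability at most
$$o(1)+C\sum_{l>i}\exp(-c2^{l\alpha/2}).$$
When it does, (2.8.3) and (3.5.1) bound the conditional mean of $T_{2N}^2$ by $C(i)N^{-2/\alpha}$. Since $i$ is arbitrary, $T_{2N}=O_P(N^{-1/\alpha})$. The almost sure limit of $T_n^2$ is consequently zero. Q.E.D.

## CHAPTER 4

## OPTIMAL TRANSFORMATIONS

### 4.1 Introduction:

We now prove that the speeds in Theorems 3.3 and 3.4 cannot be improved. In §§4.2-4.7 we assume (B), and $f\in\mathcal R$ is a fixed function with Lipschitz constant $M$. Constants depend only on $g$ and $M$.

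The competing transformations need not be odd, bounded or integrable. To remove their nonrandom parts, we study the difference of two independent runs. Lemma 4.3 bounds its small increments, and Lemma 4.4 bounds its large increments in terms of the small ones.

We write $P_t$ for probability when $T_1=t$. The conditional density of $Y_n$, given the earlier observations, is
$$g\Big(y-F\big(t-\textstyle\sum_{i<n}h_i(Y_i)\big)\Big). \tag{4.1.1}$$
It is positive, so the laws of $(Y_1,\dots,Y_n)$ for different $t$ are equivalent. If $t$ is increased by $s$ and the observations are held fixed, every $T_n$ increases by $s$.

### 4.2 Two independent runs:

Fix an even $C^2$ function $\varphi$ which is nondecreasing in $|x|$, equals $x^2$ for $|x|\le4$, and is constant for $|x|\ge5$. Put
$$\Delta(x,y)=\varphi(x+y)-\varphi(x)-\varphi'(x)\,y\,\chi_{[|y|\le3]}.$$
Treating $|y|\le3$ and $|y|>3$ separately, we find an absolute constant $K_0\ge2$ such that
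$$|\Delta(x,y)|\le K_0\min(y^2,9)\ \text{ for all }x,\qquad \Delta(x,y)\ge\tfrac13\min(y^2,9)\ \text{ for }|x|\le1. \tag{4.2.1}$$
Let $L=L_0^2$ and $\epsilon_0=1/(24K_0L^2)$. Then
$$\frac{1-\epsilon_0}{3L}-K_0L\epsilon_0\ge\frac1{6L},\qquad 12L^2\epsilon_0\le\frac14. \tag{4.2.2}$$

We allow $T_1$ to be random and independent of the errors. Suppose that $\rho_n\to0$ is nonincreasing for large $n$, and that
$$\liminf_nP\big(\lim_iT_i=0,\ |T_n|\le\rho_n/2\big)>1-\epsilon_0/2. \tag{4.2.3}$$

Let $n_0$ be a large power of 2. Define $\tilde T_n$ with the same start and errors, but with $F$ replaced by $\max(-1,\min(F,1))$ from step $n_0$ on. The probability that $T_i\to0$ and the two sequences ever differ tends to zero as $n_0\to\infty$. Hence we may fix $n_0$ so that $P(|\tilde T_n|>\rho_n/2)\le\epsilon_0/2$ for $n\ge n_0$.

Let $\tilde T_n'$ be an independent copy. Put $D_n=\tilde T_n-\tilde T_n'$, and let $\mathcal G_n$ be the joint past of the two runs. Write $\bar\rho_n=\rho_{2^k}$ for $2^k\le n<2^{k+1}$. Then
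$$P(|D_n|>\bar\rho_n)\le\epsilon_0,\qquad n\ge n_0. \tag{4.2.4}$$

Let $\mu_n$ be the law of $h_n(V_2)-h_n(V_1)$, and $Q_n$ the conditional law of $D_{n+1}-D_n$ given $\mathcal G_n$. For $n\ge n_0$, (B) gives
$$L^{-1}\mu_n\le Q_n\le L\mu_n. \tag{4.2.5}$$
Moreover, for every bounded odd Borel function $\zeta$,
$$\Big|\int\zeta\,dQ_n\Big|\le C|D_n|^{\alpha/2}\Big(\int\zeta^2d\mu_n\Big)^{1/2}. \tag{4.2.6}$$

To see this, note that the two observations have conditional density $g_u\otimes g_{u'}$, with $|u|,|u'|\le1$ and $|u-u'|\le M|D_n|$. Under $g_u\otimes g_u$, the function $\zeta(h_n(y')-h_n(y))$ has mean zero. Under both densities its second moment is at most $L\int\zeta^2d\mu_n$. Their Hellinger distance is $d(u-u')$. The Schwarz inequality, used as in (2.1.2), gives (4.2.6).

Finally, put
$$\sigma_n^2=\int\min(y^2,9\bar\rho_n^2)\,\mu_n(dy).$$

### 4.3 Lemma:

Under (4.2.3), for $N=2^k\ge n_0$,
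$$\sum_{N\le n<2N}\sigma_n^2\le C(\rho_N^2+N\rho_N^{2+\alpha}),\qquad \sum_{N\le n<2N}\sigma_n\le C(N^{1/2}\rho_N+N\rho_N^{1+\alpha/2}).$$

**Proof:**

Put $\rho=\rho_N$ and $Z_n=\rho^2\varphi(D_n/\rho)$. With $y=D_{n+1}-D_n$,
$$Z_{n+1}-Z_n=\rho^2\Delta(D_n/\rho,y/\rho)+\rho\,\varphi'(D_n/\rho)\,y\,\chi_{[|y|\le3\rho]}.$$
By (4.2.1), (4.2.2), (4.2.4) and (4.2.5), the first term has expectation at least $\sigma_n^2/(6L)$. The second vanishes unless $|D_n|\le5\rho$. By (4.2.6), its expectation is at least $-C\rho^{1+\alpha/2}\sigma_n$. Therefore
$$EZ_{n+1}-EZ_n\ge\frac{\sigma_n^2}{12L}-C\rho^{2+\alpha}.$$
Sum over $N\le n<2N$ and use $0\le Z_n\le C\rho^2$. This proves the first inequality. The second follows by the Schwarz inequality. Q.E.D.

### 4.4 Lemma:

Assume (4.2.3). Let $j\ge n_0$ and $s\ge3\bar\rho_j$, and put
$$\phi_s(x)=1-(1-|x|/s)_+^2,\qquad e_n=s^{-2}\sigma_n^2+s^{\alpha/2-1}\sigma_n,$$
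$$b_n=\int_{|y|>3\bar\rho_n}\min(|y|/s,1)\,\mu_n(dy).$$
Then
$$\sum_{n\ge j}b_n\le6L\epsilon_0+C\sum_{n\ge j}e_n. \tag{4.4.1}$$
Furthermore, on $[|D_j|\ge s]$ and for all $n\ge j$,
$$E[\phi_s(D_n)\mid\mathcal G_j]\ge\frac34-C\sum_{i\ge j}e_i. \tag{4.4.2}$$

**Proof:**

The function $\phi_s(x)+x^2/s^2$ is convex. With the convention $\phi_s'(0)=0$,
$$\phi_s(x+y)-\phi_s(x)\ge\phi_s'(x)y-y^2/s^2,\qquad |\phi_s'(x)|\le(2/s)\chi_{[|x|\le s]}.$$
By (4.2.5) and (4.2.6), the increments $y$ with $|y|\le3\bar\rho_n$ therefore contribute at least $-Ce_n$ to the conditional mean change of $\phi_s(D_n)$.

Let $|y|>3\bar\rho_n$ and $v=\min(|y|/s,1)$. For every $x$ we have $\phi_s(x+y)-\phi_s(x)\ge-2v$. If $|x|\le\bar\rho_n$, then $|x|\le sv/3$ and $|x+y|\ge2sv/3$, so that
$$\phi_s(x+y)-\phi_s(x)\ge\frac{2v}3-\frac{v^2}3\ge\frac v3 .$$
By (4.2.5) it follows that
$$E[\phi_s(D_{n+1})-\phi_s(D_n)\mid\mathcal G_n]\ge
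\begin{cases}-Ce_n-2Lb_n&\text{always},\\ -Ce_n+b_n/(3L)&\text{if }|D_n|\le\bar\rho_n.\end{cases} \tag{4.4.3}$$

By (4.2.2) and (4.2.4), the unconditional mean change is at least $-Ce_n+b_n/(6L)$. Also
$$0\le E\phi_s(D_n)\le\epsilon_0+2\bar\rho_n/s. \tag{4.4.4}$$
Summation gives (4.4.1). To get (4.4.2), sum the first bound in (4.4.3), starting from $\phi_s(D_j)=1$, and use (4.4.1) and (4.2.2). Q.E.D.

### 4.5 Theorem:

Assume (B), and let $f\in\mathcal R$ be Lipschitz. Let $\rho_n$ be positive and nonincreasing for large $n$, with $\sum\rho_n^{1+\alpha/2}<\infty$. Suppose a procedure has speed $\rho_n$ at level 1 for one starting value. Then, for every other starting value,
$$P(\liminf_n|X_n-\theta|>0)>0 .$$

**Proof:**

Let $T_1=t$ be the given start. After multiplying $\rho_n$ by a constant, we may assume (4.2.3).

By condensation, $N\rho_N^{1+\alpha/2}$ is summable over $N=2^k$. In particular $\rho_N=O(N^{-2/(2+\alpha)})$. Since $\alpha<2$, $N^{1/2}\rho_N$ is summable too. Lemma 4.3 gives $\sum\sigma_n<\infty$. Then (4.4.1), with $s=1$, gives $\sum b_n<\infty$. Hence
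$$\sum_n\pi_n<\infty,\qquad\text{where }\ \pi_n=\int\min(|y|,1)\,\mu_n(dy).$$

By Fubini's theorem there are numbers $x_n$ with $E\min(|h_n(V)-x_n|,1)\le\pi_n$. Return to the untruncated process, and put $\xi_n=\min(|h_n(Y_n)-x_n|,1)$. Repeated use of (B) shows that, for any start and any $K$,
$$E[\xi_n\mid\mathcal F_n]\le C(K)\pi_n\quad\text{on }[|T_n|\le K]. \tag{4.5.1}$$

Under $P_t$ we have $T_n\to0$, so (4.5.1) gives $\sum\xi_n<\infty$ almost surely. The series $\sum h_n(Y_n)$ also converges, because $T_n$ does. Therefore $\sum x_n$ converges.

Now start at $t+s$, where $s\ne0$. For all large $j$, $P_t(|T_j|<|s|/4)>0$. By §4.1,
$$P_{t+s}(|T_j-s|<|s|/4)>0 .$$
Take $j$ so large that $|\sum_{i=j}^nx_i|<|s|/4$ for all $n\ge j$. By (4.5.1) and Markov's inequality, we may also require that
$$\sum_{n\ge j}\xi_n\chi_{[|T_n|\le2|s|]}<\min(|s|/4,1)$$
has conditional probability at least $1/2$ given $\mathcal F_j$. When this inequality holds and $|T_j-s|<|s|/4$, induction gives $|T_n-s|<3|s|/4$ for all $n\ge j$. Thus $\liminf|T_n|\ge|s|/4$ with positive probability. Q.E.D.

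The bound at level $1-\delta$ needs one more fact: sizeable errors must recur. It is of the type of Farrell's (1964) bound for sequential tests, and we prove it by the change of measure of Chapman and Robbins (1951).

### 4.6 Lemma:

There is a constant $c_3>0$ with the following property. Put $n_k=16^k$ and $s_k=c_3(n_k^{-1}\log k)^{1/\alpha}$. For every procedure, every $n_0$ and every real sequence $(x_k)$,
$$P_t(|\tilde T_{n_k}-x_k|>s_k\text{ for infinitely many }k)=1$$
for Lebesgue almost all $t$.

**Proof:**

For $|u-u'|\le1$, (B) gives
$$\int\frac{g_u^2}{g_{u'}}=1+\int\frac{(g_u-g_{u'})^2}{g_{u'}}\le1+(1+\sqrt{L_0})^2d^2(u-u').$$
Apply this successively to the conditional densities (4.1.1). Truncation does not increase the Lipschitz constant of $F$. The Schwarz inequality then shows that, for $0<s\le1/M$ and every Borel set $H$ of values of $(Y_1,\dots,Y_n)$,
$$P_t(H)^2\le P_{t+s}(H)\exp(Cns^\alpha). \tag{4.6.1}$$
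Choose $c_3$ so that $C(3c_3)^\alpha\le1$ for this $C$. Note that $s_{k+1}<s_k/3$ for $k\ge2$.

Fix a large $k_0$, and put
$$p(t)=P_t(|\tilde T_{n_i}-x_i|\le s_i\text{ for all }i\ge k_0).$$
Let $B_k$ be the event that $k$ is the first index $i\ge k_0$ with $|\tilde T_{n_i}-x_i|\ge2s_i$.

Consider observations which, with start $t$, give $|\tilde T_{n_i}-x_i|\le s_i$ for $k_0\le i\le k$. With start $t+3s_k$ they produce $B_k$, because $s_i+3s_k<2s_i$ for $i<k$. By (4.6.1),
$$P_{t+3s_k}(B_k)\ge p^2(t)/k .$$
The events $B_k$ are disjoint. Integrating over a bounded interval $I$ and summing, we get
$$\sum_{k\ge k_0}\frac1k\int_Ip^2(t)\,dt\le|I|+3s_{k_0}.$$
Hence $p=0$ almost everywhere. This holds for every large $k_0$. Q.E.D.

### 4.7 Theorem:

Assume (B), and let $f\in\mathcal R$ have Lipschitz constant $M$. There are $\delta_0>0$, depending only on $g$, and $\eta>0$, depending only on $g$ and $M$, such that for every procedure and Lebesgue almost every starting value,
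$$\liminf_nP\big(\lim_iX_i=\theta,\ |X_n-\theta|\le\eta\rho_n^*\big)\le1-\delta_0. \tag{4.7.1}$$

**Proof:**

Take $\delta_0=\epsilon_0/4$. The number $\eta\le1$ will be chosen below. Suppose (4.7.1) fails on a set of starts of positive measure. Let $T_1$ be uniform on a bounded part of this set which has positive measure. By Fatou's lemma, (4.2.3) holds with $\rho_n=2\eta\rho_n^*$.

For large $N$ we have $N\rho_N^\alpha\ge1$. Lemma 4.3 and (3.4.1) then give
$$\sum_{N\le n<2N}\sigma_n\le C\eta(R_N^*)^{1-\alpha/2},\qquad \sum_{N\le n<2N}\sigma_n^2\le C\eta(R_N^*)^2 .$$
Both bounds decrease geometrically as $N$ runs through the large powers of 2.

Apply Lemma 4.4 with $j=n_k$ and $s=s_k\sim c_3R_{n_k}^*$. For large $k$ the condition $s\ge3\bar\rho_j$ holds, and $\sum_{i\ge j}e_i\le C\eta$. These constants do not depend on $\eta$ or on the procedure. We can therefore choose $\eta$ so that (4.4.2) yields
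$$E[\phi_{s_k}(D_n)\mid\mathcal G_{n_k}]\ge\tfrac12\quad\text{on }[|D_{n_k}|>s_k],\qquad n\ge n_k, \tag{4.7.2}$$
for all $k$ beyond some $k_0$.

Let $\tau$ be the first $k>k_0$ with $|D_{n_k}|>s_k$. Apply Lemma 4.6 conditionally on the second run, with $x_k=\tilde T'_{n_k}$. It shows that $\tau<\infty$ almost surely. Choose $K$ with $P(\tau\le K)\ge1/2$.

Since $\phi_{s_K}\ge\phi_{s_k}$ for $k_0<k\le K$, (4.7.2) gives $E\phi_{s_K}(D_n)\ge1/4$ for all $n\ge n_K$. This contradicts (4.4.4), because $\epsilon_0<1/4$. Q.E.D.

### 4.8 Theorem: (Optimal speeds)

Let $g$ satisfy (A) and (B).

**(I)** For a regular sequence $\rho_n$, the following are equivalent.

(a) $\sum\rho_n^{1+\alpha/2}=\infty$.

(b) One procedure has speed $\rho_n$ at level 1 for all $f\in\mathcal R$ and all starting values.

(c) For some Lipschitz $f\in\mathcal R$, some procedure has speed $\rho_n$ at level 1 for two different starting values.

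**(II)** Assume also (C), and let $0<\delta<\delta_0$, with $\delta_0$ as in Theorem 4.7. For given $m,M,B$, one procedure has speed $\rho_n^*$ at level $1-\delta$ for all $f\in\mathcal R(m,M)$ and $|X_1-\theta|\le B$. For no Lipschitz $f\in\mathcal R$ does any procedure have a speed $o(\rho_n^*)$ at level $1-\delta$ on a set of starting values of positive measure.

**Proof:**

In (I), (a) implies (b) by Theorem 3.3, (b) clearly implies (c), and (c) implies (a) by Theorem 4.5.

The first assertion of (II) is Theorem 3.4. A speed $o(\rho_n^*)$ at level $1-\delta$ would make the left side of (4.7.1) at least $1-\delta>1-\delta_0$. Theorem 4.7 therefore gives the second assertion. Q.E.D.

## CHAPTER 5

## SPECIAL CASES AND COMPARISON OF SPEEDS

### 5.1 Example: (A cusp)

Let $g(v)$ be proportional to $\exp(-|v|^\nu)$, where $0<\nu<1/2$. Then $|\log g(v+t)-\log g(v)|\le|t|^\nu$. For $0<t\le2$, $d^2(t)$ therefore has the order of
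$$\int(|v+t|^\nu-|v|^\nu)^2g(v)\,dv=t^{1+2\nu}\int(|x+1|^\nu-|x|^\nu)^2g(tx)\,dx .$$
The last integral lies between two positive constants, since $2\nu-2<-1$. Thus (A) and (C) hold with $\alpha=1+2\nu$. Both parts of Theorem 4.8 apply, and every $\alpha\in(1,2)$ occurs.

### 5.2 Example: (A jump)

Let $g(v)=\frac14\chi_{[|v|\le1]}+\frac14e^{-|v|}$. Then (B) holds and $d^2(t)\le C|t|$. For $0<t\le2$, integration over $(1,1+t)$ gives $d^2(t)\ge ct$. Hence $\alpha=1$, and a regular speed is attainable at level 1 exactly when $\sum\rho_n^{3/2}=\infty$.

Assumption (C) fails here. Theorem 4.7 still gives a lower bound at level $1-\delta$, but we do not claim that it is sharp for this density.

### 5.3 A case in which (B) fails:

Assumption (B) cannot be omitted from Theorem 4.8(I). The uniform density on $[-1,1]$ satisfies (A) with $\alpha=1$. For $f\in\mathcal R(m,M)$ take
$$h_n(y)=M^{-1}(|y|-1)_+\operatorname{sign}y .$$
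If $T_1>0$, then $0\le T_{n+1}\le T_n$. The conditional mean step is at least $\min(F(T_n),2)^2/(4M)$. By Jensen's inequality,
$$ET_{n+1}\le ET_n-c(ET_n)^2,$$
where $c$ now depends also on $T_1$. Hence $ET_n=O(1/n)$. The case $T_1<0$ is symmetric. The speed is thus $1/n$ at level 1, although $\sum n^{-3/2}<\infty$.

### 5.4 Comparison with the information bound:

Let $f(x)=x-\theta$, and allow any sequential design and any estimator. For two roots at distance $s$, the laws of $n$ observations have Hellinger affinity $(1-d^2(s)/2)^n$. This tends to 1 if $s=o(n^{-1/\alpha})$. By the two-point argument of Le Cam (1973), no method has speed $o(n^{-1/\alpha})$ uniformly in $\theta$.

Theorem 3.5 reaches the order $n^{-1/\alpha}$ at every $n$ if one stores a second number and reports $X_{2^k}$ for $2^k\le n<2^{k+1}$. Under (B), the current iterate of a procedure (1.2) which converges from all starting values cannot do so. The efficiency found by Abdelhamid for finite information is then lost by a power of $n$. Table I compares the speeds.

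**TABLE I**

| Error density | $\alpha$ | Level 1, apart from logarithms | Level $1-\delta$, $\delta$ small | Information bound |
|---|---|---|---|---|
| Satisfying (A), (C) | $\alpha$ | $n^{-2/(2+\alpha)}$ | $\rho_n^*$ | $n^{-1/\alpha}$ |
| §5.1, $\nu=1/4$ | $3/2$ | $n^{-4/7}$ | $n^{-2/3}(\log\log n)^{2/21}$ | $n^{-2/3}$ |
| §5.2 | $1$ | $n^{-2/3}$ | $n^{-1}(\log\log n)^{1/3}$ (lower bound only) | $n^{-1}$ |
| Uniform, §5.3 | $1$ | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ |
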